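\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\bX{{\bf X}}
\def\bY{{\bf Y}}
\def\bA{{\bf A}}
\def\cB{{\cal B}}
\def\cD{{\cal D}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{$\hfill\Box$\par\medskip}

\begin{document}

\title{Weak and weak-strong convergence of occupation measures\\ in Markov decision processes with varying initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. Zhang and Zheng proved that the weak and weak-strong topologies agree on the occupation measures issued from finitely many initial states. They assumed uniform absorption, a compact action space and a transition kernel that is setwise continuous in the action. We consider Borel models without compactness, in which the probability of moving to any given Borel set of non-cemetery states is lower semicontinuous in the action, and we let the initial distribution vary freely. Suppose that a net of finite occupation measures converges weakly to a finite occupation measure that dominates no other one with the same initial distribution; the last property is automatic in absorbing models. We prove that the net converges in the weak-strong topology if and only if the initial distributions converge setwise to that of the limit. We then find all the sets of non-cemetery initial states that can replace the finite set in the theorem of Zhang and Zheng. They are the sets with no accumulation point in the state space, and the sets of isolated points of the state space. If uniform absorption is weakened to absorption, they are the singletons and the sets of isolated points.

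\bigskip

\section{Introduction}

This note compares two topologies on the occupation measures of a Markov decision process (MDP) with Borel state and action spaces and an isolated cemetery.

The occupation measure of a strategy records the expected number of visits to each set of state-action pairs before the cemetery is reached. Its total mass is the expected lifetime of the process. The model is absorbing when this mass is finite for every strategy. It is uniformly absorbing, in the sense of Feinberg and Piunovskiy \cite{FP}, when in addition the contribution of late times is small uniformly in the strategy. Occupation measures are usually given the weak topology (w-topology) or the weak-strong topology (ws-topology), see \cite{Schal,Balder}. The former is metrizable. The latter makes the total cost continuous for bounded costs that are continuous in the action and only measurable in the state. It is therefore useful to know when the two agree.

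The earlier answers assume Condition (S): the action space is compact, and the transition kernel is setwise continuous in the action. Under this condition, Nowak \cite{Nowak} proved the equality of the two corresponding topologies on strategic measures. Dufour and Prieto-Rumeau \cite{DPR1,DPR2} showed that, in an absorbing model with a given initial distribution, compactness of the set of occupation measures in either topology is equivalent to uniform absorption; see also \cite{PZ}. Building on this, Zhang and Zheng showed that for an absorbing model with one initial state the two topologies have the same convergent sequences \cite[Proposition 3.1]{ZZ}. Their main theorem \cite[Theorem 3.1]{ZZ} states that the topologies coincide on the occupation measures issued from a finite set $F$ of initial states, if the model is uniformly absorbing with each of them. They also gave a countable compact $F$ for which this fails. Since the w-topology is metrizable, their proposition already yields equality of the topologies for one initial state under Condition (S) without uniform absorption, and we do not count that case as new. We know of no stronger comparison of the two topologies on occupation measures.

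The proofs in \cite{ZZ} pass through compact sets of occupation measures. We argue differently, and obtain the following results.

First, we give a necessary and sufficient condition for w-convergence to be ws-convergence (Theorem \ref{T1}). The action space is any Borel space, and the initial distributions are arbitrary. Setwise continuity of the kernel is relaxed to lower semicontinuity, required only almost everywhere with respect to the limit. Absorption is relaxed to the requirement that the measures be finite and that the limit be a minimal occupation measure, meaning that it dominates no other one with the same initial distribution. Under these assumptions, a w-convergent net is ws-convergent exactly when the initial distributions converge setwise to that of the limit. For absorbing models, this identifies the ws-topology over any set of initial distributions (Theorem \ref{T2}). When the expected lifetime is bounded there is also a quantitative version (Proposition \ref{Pquant}).

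Second, we determine how far the finiteness of $F$ in \cite[Theorem 3.1]{ZZ} can be relaxed (Theorem \ref{T4}). Let $F$ be a nonempty set of states other than the cemetery. That theorem holds for $F$, in every model satisfying its other assumptions, if and only if $F$ has no accumulation point in the state space or consists of isolated points of the state space. With absorption in place of uniform absorption, it holds if and only if $F$ is a singleton or consists of isolated points. So uniform absorption cannot be dropped even for two initial states. Theorem \ref{T3} shows where it is needed: only at those states of $F$ that can be reached with probability one from another, non-isolated, state of $F$.

The method is to split the weak limit into a regular part and a defect, and to show that, if the initial distributions converge setwise, the defect is an invariant measure. The splitting adapts the Yosida--Hewitt decomposition \cite{YH}. That an occupation measure of an absorbing model has no invariant part, and the use of this fact to exclude a loss of mass, are due to Dufour and Prieto-Rumeau \cite{DPR1,DPR2}.

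Section \ref{S2} sets out the model and the conditions. Section \ref{S3} contains the results with their proofs, followed by examples on the necessity of the assumptions. Section \ref{S4} concludes.

\section{Model description and definitions}\label{S2}

For a Borel space $\Omega$, that is, a Borel subset of a Polish space, $\cB(\Omega)$ is its Borel $\sigma$-algebra, $\cM(\Omega)$ is the set of finite nonnegative Borel measures, and $\mathbb{P}(\Omega)$ is the set of Borel probability measures. Measurable means Borel measurable. We write $\mu(g)$ for $\int g\,d\mu$. Inequalities between measures are understood setwise.

An MDP model $\{\bY\cup\{\Delta\},\bA,p\}$ consists of the following.
\begin{itemize}
\item The state space is $\bX=\bY\cup\{\Delta\}$, where $\bY$ is a nonempty Borel space and the cemetery $\Delta\notin\bY$ is an isolated point.
\item The action space $\bA$ is a nonempty Borel space.
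\item The transition kernel $p(dy|x,a)$ is a stochastic kernel on $\bX$ given $\bX\times\bA$, with $p(\{\Delta\}|\Delta,a)\equiv1$.
\end{itemize}
We denote by $\bY'$ the set of non-isolated points of $\bY$. By separability, $\bY\setminus\bY'$ is at most countable.

A strategy $\pi=\{\pi_n\}_{n\ge1}$ is a sequence of stochastic kernels $\pi_n(da|x_0,a_1,\dots,x_{n-1})$ on $\bA$. It is stationary if $\pi_n=\sigma(da|x_{n-1})$ for one kernel $\sigma$ and all $n$. It is deterministic stationary if moreover $\sigma(da|x)=\delta_{\psi(x)}(da)$ for a measurable mapping $\psi$. Such strategies are denoted by $\sigma$ and $\psi$; their values at $\Delta$ play no role. An initial distribution $\nu\in\mathbb{P}(\bY)$ and a strategy $\pi$ determine the law $\PP^\pi_\nu$ of the process $(X_0,A_1,X_1,A_2,\dots)$, with expectation $\EE^\pi_\nu$. The subscript $\delta_x$ is shortened to $x$. Put $\tau:=\inf\{t\ge0:X_t=\Delta\}$.

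\begin{definition}
The model is absorbing with $\nu$ if $\EE_\nu^\pi[\tau]<\infty$ for every strategy $\pi$. It is uniformly absorbing with $\nu$ if, in addition, $\lim_{n\to\infty}\sup_\pi\sum_{t\ge n}\PP^\pi_\nu(\tau>t)=0$.
\end{definition}

For $\mu\in\cM(\bY\times\bA)$, let $\mu|_\bY$ be its marginal on $\bY$, and define $\mu p\in\cM(\bY)$ by
\[
\mu p(B):=\int_{\bY\times\bA}p(B|x,a)\,\mu(dx\times da),\qquad B\in\cB(\bY).
\]
One can always disintegrate $\mu=\mu|_\bY\otimes\sigma$ with a stationary strategy $\sigma$. Then $\mu p=\mu|_\bY P_\sigma$, where $P_\sigma(x,B):=\int_\bA p(B|x,a)\sigma(da|x)$ is a substochastic kernel on $\bY$.

Given $\nu$ and $\pi$, put $m_t(\Gamma):=\PP_\nu^\pi((X_t,A_{t+1})\in\Gamma)$ for $\Gamma\in\cB(\bY\times\bA)$, so that
\begin{equation}\label{Elayers}
m_0|_\bY=\nu,\qquad m_{t+1}|_\bY=m_tp\quad\forall~t\ge0.
\end{equation}
The occupation measure of $\pi$ is $\eta^\pi_\nu:=\sum_{t\ge0}m_t$. Its mass is $\EE^\pi_\nu[\tau]$. Let $\cD_\nu$ be the set of \emph{finite} occupation measures with the initial distribution $\nu$. For $N\subseteq\mathbb{P}(\bY)$ and $F\subseteq\bY$, let
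\[
\cD_N:=\bigcup_{\nu\in N}\cD_\nu,\qquad \cD_F:=\bigcup_{x\in F}\cD_x .
\]
Allowing $\Delta\in F$, as in \cite{ZZ}, would only add the zero measure to $\cD_F$. All the other elements have mass at least one, so this does not affect the comparison of the topologies.

Summing (\ref{Elayers}) gives the characteristic equation
\begin{equation}\label{Echar}
\eta|_\bY=\nu+\eta p\qquad\forall~\eta\in\cD_\nu .
\end{equation}
Hence a finite occupation measure $\eta$ determines its initial distribution, which we denote by $\nu_\eta$.

\begin{definition}
A measure $\vartheta\in\cM(\bY\times\bA)$ is invariant if $\vartheta|_\bY=\vartheta p$. A measure $\eta\in\cD_\nu$ is minimal if $\eta'\in\cD_\nu$ and $\eta'\le\eta$ imply $\eta'=\eta$.
\end{definition}

We use three conditions on the model, each weaker than the one before it.
\medskip

\par\noindent\textbf{Condition (S)} \textit{The space $\bA$ is compact, and Condition (C) below holds.}
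\medskip

\par\noindent\textbf{Condition (C)} \textit{For all $x\in\bY$ and $B\in\cB(\bY)$, the function $p(B|x,\cdot)$ is continuous on $\bA$.}
\medskip

\par\noindent\textbf{Condition (L)} \textit{For all $x\in\bY$ and $B\in\cB(\bY)$, the function $p(B|x,\cdot)$ is lower semicontinuous on $\bA$.}
\medskip

Uniform approximation by simple functions shows that Condition (S) is the same as in \cite{ZZ}. The sets $B$ do not contain $\Delta$, and this is why (L) is strictly weaker than (C). For instance, let $\bY=\bA=\mathbb{R}$, and let the next state be normal with mean $x+a$ and variance one if $|a|<1$, and be $\Delta$ otherwise. This model satisfies (L) but not (C).

A local form of Condition (L) will be enough. We say that \emph{(L) holds at $\eta\in\cM(\bY\times\bA)$} if, for each $B\in\cB(\bY)$, the function $p(B|x,\cdot)$ is lower semicontinuous at the point $a$ for $\eta$-almost all $(x,a)$. The null set may depend on $B$.

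The w-topology on $\cM(\Omega)$ is generated by the mappings $\mu\mapsto\mu(g)$ with $g$ bounded and continuous. It is metrizable, see \cite[Chapter 8]{Bogachev}. The s-topology on $\cM(\bY)$, that of setwise convergence, is generated in the same way by the bounded measurable functions. The ws-topology on $\cM(\bY\times\bA)$ is generated by the bounded Carath\'eodory functions, that is, the bounded measurable $g$ with $g(x,\cdot)$ continuous for every $x$. It is finer than the w-topology.

Two facts from \cite[Chapter 7]{BS} are needed. The projection of a Borel subset of a product of two Borel spaces is universally measurable. On that projection, the subset admits a universally measurable selector (the Jankov--von Neumann theorem).

\section{Main results}\label{S3}

\subsection{Statements}

We begin with minimality. For absorbing models, part (b) of the next lemma is due to Dufour and Prieto-Rumeau, see \cite{DPR1} and \cite[Lemma 2.5]{DPR2}. We include the short argument.

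\begin{lemma}\label{Lmin}
Let $\nu\in\mathbb{P}(\bY)$ and $\eta\in\cD_\nu$.
\begin{itemize}
\item[(a)] The measure $\eta$ is minimal if and only if it dominates no nonzero invariant measure.
\item[(b)] If $\PP^\pi_\nu(\tau<\infty)=1$ for every $\pi$, in particular if the model is absorbing with $\nu$, then $\eta$ is minimal.
\item[(c)] If $\eta$ is generated by a deterministic stationary strategy, then $\eta$ is minimal.
\end{itemize}
\end{lemma}
\begin{pf}
(a) If $\eta'\in\cD_\nu$ and $\eta'\le\eta$, then $\eta-\eta'$ is invariant by (\ref{Echar}). Conversely, let $\vartheta\le\eta$ be nonzero and invariant, and write $\mu:=\eta-\vartheta=\mu|_\bY\otimes\sigma$. Then $\mu|_\bY=\nu+\mu|_\bY P_\sigma$, and iteration gives $\mu|_\bY\ge\sum_{t\ge0}\nu P_\sigma^t$. Thus $\eta_\nu^\sigma\le\mu$, and $\eta$ is not minimal.

(b) Let $\eta=\eta^\pi_\nu$ dominate a nonzero invariant measure $\vartheta=\vartheta|_\bY\otimes\sigma$. Since $\vartheta|_\bY P_\sigma^n=\vartheta|_\bY$ for all $n$, the measure $\vartheta|_\bY$ is concentrated on $E:=\{x:P^n_\sigma(x,\bY)=1~\forall~n\}$. Hence $\PP^\pi_\nu(X_t\in E)>0$ for some $t$. Under the strategy that switches from $\pi$ to $\sigma$ at time $t$, we have $\tau=\infty$ with positive probability. This contradicts the assumption.

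(c) Let $\eta=\eta_\nu^\psi$, and let $\vartheta\le\eta$ be invariant. Both measures are concentrated on the graph of $\psi$. So $\vartheta|_\bY=\vartheta|_\bY P_\psi^n\le\eta|_\bY P_\psi^n=\sum_{t\ge n}\nu P_\psi^t$. The mass of the right side tends to zero because $\eta$ is finite.
\end{pf}

Call a net $\{\eta_\alpha\}\subseteq\cM(\bY\times\bA)$ \emph{settled} if
\[
L(g):=\lim_\alpha\eta_\alpha(g)
\]
exists in $\mathbb{R}$ for every bounded measurable $g$. The functional $L$ is positive and linear, but need not be countably additive. The masses of a w-convergent net are eventually bounded, so by Tychonoff's theorem each of its subnets has a settled subnet. A net converges to a point once each of its subnets has a further subnet converging to that point. Therefore, in proving that a w-convergent net converges in some other sense to a specified limit, we may assume that it is settled. We write $I_B$ for the indicator of $B\times\bA$.

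We also use the following representation. Let $\eta\in\cM(\bY\times\bA)$, and let $\Phi$ be a linear functional on the bounded continuous functions. Then
\begin{equation}\label{Erep}
0\le\Phi(f)\le\eta(f)~~\forall~f\ge0\quad\Longrightarrow\quad \Phi(f)\equiv\theta(f)\mbox{ for a unique measure $\theta$, and }\theta\le\eta .
\end{equation}
Indeed, $|\Phi(f)|\le\eta(|f|)$, and the bounded continuous functions are dense in $L^1(\eta)$. So $\Phi$ extends to a positive functional of norm at most one on $L^1(\eta)$, and is given by a density with values in $[0,1]$.

The next lemma does not involve the MDP. When $\rho=0$, it reduces to known facts: w-convergence together with setwise convergence of the marginals on $\bY$ gives ws-convergence and a portmanteau inequality, see \cite{Schal,JM,Balder}. We need a version that remains informative when the marginals do not converge setwise to a measure.

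\begin{lemma}\label{Lsplit}
Let $\{\eta_\alpha\}$ be a settled net that w-converges to $\eta\in\cM(\bY\times\bA)$. Then $\eta=\eta^r+\rho$ for some $\eta^r,\rho\in\cM(\bY\times\bA)$, called the regular part and the defect, with the following properties.
\begin{itemize}
\item[(a)] Let $g\ge0$ be bounded and measurable, with $g(x,\cdot)$ lower semicontinuous at $a$ for $\eta$-almost all $(x,a)$. Then $L(g)\ge\eta^r(g)$.
\item[(b)] If $\lambda\in\cM(\bY)$ and $\lambda(B)\le L(I_B)$ for all $B\in\cB(\bY)$, then $\lambda\le\eta^r|_\bY$.
\item[(c)] The measure $\rho|_\bY$ is concentrated on $\bY'$. If $B\mapsto L(I_B)$ is countably additive, then $\rho=0$.
\item[(d)] For each Carath\'eodory function $g$ with values in $[0,1]$, we have $|L(g)-\eta(g)|\le\rho(\bY\times\bA)$. In particular, if $\rho=0$, then $\eta_\alpha\to\eta$ in the ws-topology.
\end{itemize}
\end{lemma}
\begin{pf}
By (\ref{Erep}), for each $B\in\cB(\bY)$ there is a unique measure $\theta_B\le\eta$ with $\theta_B(f)=L(I_Bf)$ for all bounded continuous $f$. By uniqueness, $\theta_{B\cup C}=\theta_B+\theta_C$ for disjoint $B$ and $C$. In particular, $\theta_B$ increases with $B$. For a finite Borel partition $\cP$ of $\bY$, put
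\[
\mu_\cP(\Gamma):=\sum_{B\in\cP}\theta_B\big(\Gamma\cap(B\times\bA)\big),\qquad\Gamma\in\cB(\bY\times\bA).
\]
Then $\mu_\cP\le\eta$, and $\mu_\cP$ decreases when $\cP$ is refined. Hence $\eta^r(\Gamma):=\inf_\cP\mu_\cP(\Gamma)$ is a limit along the directed set of partitions, and is finitely additive. Being dominated by $\eta$, it is a measure. Put $\rho:=\eta-\eta^r$. The partition $\{B,\bY\setminus B\}$ shows that
\begin{equation}\label{Etheta}
\eta^r(I_Bf)\le\theta_B(f)=L(I_Bf)\qquad\mbox{for all bounded continuous }f\ge0 .
\end{equation}

(a) Let $\{(q_i,U_i)\}_{i\ge1}$ list all the pairs formed by a positive rational number and a member of a fixed countable base of $\bA$. The set
\[
C_i:=\{x\in\bY:~g(x,b)\ge q_i~~\forall~b\in U_i\}
\]
is the complement of the projection of a Borel set. So there is a Borel set $B_i\subseteq C_i$ such that $C_i\setminus B_i$ is $\eta|_\bY$-null. Put
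\[
g_k(x,a):=\max_{i\le k}\,q_i\,\mathbb{I}\{x\in B_i,~a\in U_i\}.
\]
Then $g_k\le g$ everywhere. If $x\notin\bigcup_i(C_i\setminus B_i)$ and $g(x,\cdot)$ is lower semicontinuous at $a$, then $g_k(x,a)\uparrow g(x,a)$. Thus $g_k\uparrow g$ almost everywhere for $\eta$, and hence for $\eta^r$.

Let $\cP$ be the partition generated by $B_1,\dots,B_k$. Then $g_k=\sum_{B\in\cP}I_Bu_B$, where each $u_B$ is a bounded nonnegative lower semicontinuous function of $a$ alone. Each $u_B$ is the limit of an increasing sequence of nonnegative continuous functions. So (\ref{Etheta}), the positivity of $L$ and monotone convergence give $\eta^r(I_Bu_B)\le L(I_Bu_B)$. Summing over $B$, we get $\eta^r(g_k)\le L(g_k)\le L(g)$. Now let $k\to\infty$.

(b) Let $K\subseteq\bY$ be nonempty and closed. The continuous function $f(x,a):=\min\{1,{\rm dist}(x,K)\}$ satisfies $\theta_K(f)=L(0)=0$, so $\theta_K$ is concentrated on $K\times\bA$. Therefore, if $B,C\in\cB(\bY)$ and $K\subseteq B\cap C$, then
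\[
\theta_B\big((B\cap C)\times\bA\big)\ge\theta_K(K\times\bA)=\theta_K(\bY\times\bA)=L(I_K)\ge\lambda(K).
\]
Since $\lambda$ is inner regular with respect to closed sets, the left side is at least $\lambda(B\cap C)$. Summing over $B\in\cP$ gives $\mu_\cP(C\times\bA)\ge\lambda(C)$ for every $\cP$, which proves (b).

(c) If $y$ is isolated in $\bY$, then $I_{\{y\}}$ is continuous, and $L(I_{\{y\}})=\eta|_\bY(\{y\})$. Part (b) with $\lambda=\eta|_\bY(\{y\})\delta_y$ gives $\rho|_\bY(\{y\})=0$. There are at most countably many such points. If $B\mapsto L(I_B)$ is a measure, then (b) applied to it gives $\eta^r(\bY\times\bA)\ge L(1)=\eta(\bY\times\bA)$, so $\rho=0$.

(d) By (a), $L(g)\ge\eta^r(g)\ge\eta(g)-\rho(\bY\times\bA)$. Apply this to $1-g$ as well, and use $L(1)=\eta(1)$.
\end{pf}

For occupation measures, the defect inherits an inequality from the characteristic equation.

\begin{lemma}\label{Ldefect}
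Let $\eta_\alpha\in\cD_{\nu_\alpha}$ form a settled net that w-converges to $\eta\in\cD_\nu$ with defect $\rho$, and let (L) hold at $\eta$. Then $\ell(B):=\lim_\alpha\nu_\alpha(B)$ exists for each $B\in\cB(\bY)$. Every $\lambda\in\cM(\bY)$ with $\lambda\le\ell$ satisfies
\begin{equation}\label{Edefect}
\lambda+\rho|_\bY\le\nu+\rho p .
\end{equation}
\end{lemma}
\begin{pf}
By (\ref{Echar}) applied to $\eta_\alpha$, the limit exists, and
\begin{equation}\label{Elim}
L(I_B)=\ell(B)+L\big(p(B|\cdot,\cdot)\big)\qquad\forall~B\in\cB(\bY).
\end{equation}
By Lemma \ref{Lsplit}(a), the right side is at least $\lambda(B)+\eta^rp(B)$. Since $\lambda+\eta^rp$ is a measure, Lemma \ref{Lsplit}(b) and (\ref{Echar}) give
\[
\lambda+\eta^rp\le\eta^r|_\bY=\nu+\eta^rp+\rho p-\rho|_\bY .
\]
All these measures are finite, so (\ref{Edefect}) follows.
\end{pf}

\begin{theorem}\label{T1}
Consider any MDP model $\{\bY\cup\{\Delta\},\bA,p\}$. Let $\nu\in\mathbb{P}(\bY)$, let $\eta\in\cD_\nu$ be minimal, and suppose that (L) holds at $\eta$. Let $\eta_\alpha\in\cD_{\nu_\alpha}$, with $\nu_\alpha\in\mathbb{P}(\bY)$, be a net that converges to $\eta$ in the w-topology. Then the following are equivalent.
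\begin{itemize}
\item[(a)] $\eta_\alpha\to\eta$ in the ws-topology.
\item[(b)] $\nu_\alpha\to\nu$ in the s-topology.
\item[(c)] $\liminf_\alpha\nu_\alpha(B)\ge\nu(B)$ for every Borel set $B\subseteq\bY'$.
\end{itemize}
In particular, if $\nu(\bY')=0$, then (a) and (b) hold with no assumption on the $\nu_\alpha$.
\end{theorem}
\begin{pf}
Clearly (b) implies (c). For the other implications we may assume that the net is settled, because (a) and (c) pass to subnets.

Suppose that (c) holds. Then $\lambda:=\nu(\cdot\cap\bY')$ satisfies $\lambda\le\ell$. So (\ref{Edefect}) gives $\rho|_\bY(B)\le\rho p(B)$ for all Borel $B\subseteq\bY'$. As $\rho|_\bY$ is concentrated on $\bY'$, it follows that $\rho|_\bY\le\rho p$. On the other hand, $\rho p(\bY)\le\rho|_\bY(\bY)<\infty$. Hence $\rho|_\bY=\rho p$, and $\rho$ is an invariant measure dominated by $\eta$. By Lemma \ref{Lmin}(a), $\rho=0$. Lemma \ref{Lsplit}(d) now yields (a).

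Suppose that (a) holds. Then $L(I_B)=\eta|_\bY(B)$ for all $B$, so $\eta^r=\eta$ by Lemma \ref{Lsplit}(c). By (\ref{Elim}), Lemma \ref{Lsplit}(a) and (\ref{Echar}),
\[
\ell(B)\le\eta|_\bY(B)-\eta p(B)=\nu(B)\qquad\forall~B\in\cB(\bY).
\]
Since $\ell(\bY)=\nu(\bY)=1$, taking complements gives $\ell=\nu$. This is (b).
\end{pf}

By Lemma \ref{Lmin}(c), under Condition (L) the theorem applies to every finite occupation measure of a deterministic stationary strategy, even when other strategies never reach the cemetery. For absorbing models it has the following global form.

\begin{theorem}\label{T2}
Let $N\subseteq\mathbb{P}(\bY)$ be nonempty. Suppose that the model is absorbing with each $\nu\in N$, and that (L) holds at each element of $\cD_N$. Then the ws-topology on $\cD_N$ is the coarsest topology that contains the w-topology and makes $\eta\mapsto\nu_\eta$ continuous, where $N$ has the s-topology. In particular, the w- and ws-topologies on $\cD_N$ coincide if and only if this mapping is w-continuous. This is so in each of the following cases.
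\begin{itemize}
\item[(a)] $N$ is a singleton.
\item[(b)] $\nu(\bY')=0$ for each $\nu\in N$.
\item[(c)] The w- and s-topologies coincide on $N$, and $\int_\bY f(y)p(dy|x,a)$ is continuous on $\bY\times\bA$ for each bounded continuous $f$ on $\bY$.
\end{itemize}
\end{theorem}
\begin{pf}
By Lemma \ref{Lmin}(b), every element of $\cD_N$ is minimal. By Theorem \ref{T1}, a net $\{\eta_\alpha\}\subseteq\cD_N$ ws-converges to $\eta\in\cD_N$ exactly when it w-converges to $\eta$ and $\nu_{\eta_\alpha}\to\nu_\eta$ setwise. This proves the first two assertions. Case (a) is immediate, and case (b) follows from the last sentence of Theorem \ref{T1}. In case (c), equation (\ref{Echar}) shows that $\nu_\eta(f)$ is w-continuous in $\eta$ for each bounded continuous $f$. So $\eta\mapsto\nu_\eta$ is continuous into $N$ with the w-topology, which is its s-topology.
\end{pf}

The s-topology on Dirac measures is discrete. So for $N=\{\delta_x:x\in F\}$ the criterion says that each $\cD_x$, $x\in F$, is w-open in $\cD_F$.

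When the expected lifetime is bounded, the failure of ws-convergence is controlled by the failure of setwise convergence of the initial distributions.

\begin{proposition}\label{Pquant}
Suppose that $W:=\sup_{x\in\bY}\sup_\pi\EE^\pi_x[\tau]<\infty$. Let a net $\eta_\alpha\in\cD_{\nu_\alpha}$ w-converge to $\eta\in\cD_\nu$, and let (L) hold at $\eta$. Then, for each Carath\'eodory function $g$ with values in $[0,1]$,
\[
\limsup_\alpha|\eta_\alpha(g)-\eta(g)|\le W\varepsilon,\qquad\mbox{where }\varepsilon:=\sup_{B\in\cB(\bY),~B\subseteq\bY'}~\limsup_\alpha\big(\nu(B)-\nu_\alpha(B)\big).
\]
\end{proposition}
\begin{pf}
By Lemma \ref{Lsplit}(d), it is enough to show that $\rho(\bY\times\bA)\le W\varepsilon$ for each settled subnet. For such a subnet put
\[
\gamma(B):=\sup\{\nu(C)-\ell(C):~C\in\cB(\bY),~C\subseteq B\cap\bY'\}.
\]
This set function is finitely additive, and $0\le\gamma\le\nu(\cdot\cap\bY')$. So it is a measure, and $\gamma(\bY)\le\varepsilon$. The measure $\lambda:=\nu(\cdot\cap\bY')-\gamma$ satisfies $\lambda\le\ell$. From (\ref{Edefect}) and Lemma \ref{Lsplit}(c) we get $\rho|_\bY\le\gamma+\rho p$. Writing $\rho=\rho|_\bY\otimes\sigma$ and iterating, we obtain
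\[
\rho(\bY\times\bA)\le\sum_{t<n}\gamma P_\sigma^t(\bY)+\rho|_\bY P^n_\sigma(\bY)\le W\varepsilon+\frac{W}{n}\rho(\bY\times\bA).
\]
Let $n\to\infty$.
\end{pf}

We turn to sets of initial states. The use of uniform absorption in the next lemma is that it allows the limit to be any finite measure.

\begin{lemma}\label{Lunif}
Suppose that Condition (C) holds and that the model is uniformly absorbing with $\nu$. If a net in $\cD_\nu$ w-converges to some $\eta\in\cM(\bY\times\bA)$, then it ws-converges to $\eta$.
\end{lemma}
\begin{pf}
Write $\eta_\alpha=\sum_tm_t^\alpha$ as in (\ref{Elayers}). By Tychonoff's theorem, we may assume that $\{\eta_\alpha\}$ and all the nets $\{m^\alpha_t\}$, $t\ge0$, are settled. Let $L$ and $L_t$ be their limit functionals. Since $m_t^\alpha\le\eta_\alpha$, (\ref{Erep}) shows that $m_t^\alpha$ w-converges to some measure $\bar m_t$.

We claim that $\lambda_t(B):=L_t(I_B)$ is countably additive for each $t$. We have $\lambda_0=\nu$. If the claim holds for $t$, then $m_t^\alpha$ ws-converges to $\bar m_t$ by Lemma \ref{Lsplit}(c,d). By (\ref{Elayers}) and Condition (C),
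\[
\lambda_{t+1}(B)=\lim_\alpha m_t^\alpha p(B)=\bar m_tp(B),
\]
so the claim holds for $t+1$.

By uniform absorption, the series $\sum_tm_t^\alpha(B\times\bA)$ converges uniformly in $\alpha$. Hence $L(I_B)=\sum_t\lambda_t(B)$, which is countably additive in $B$. Lemma \ref{Lsplit}(c,d) completes the proof.
\end{pf}

\begin{theorem}\label{T3}
Suppose that Condition (C) holds, that a nonempty set $F\subseteq\bY$ has no accumulation point in $\bY$, and that the model is absorbing with each initial state in $F$. Suppose also that for each ordered pair $(x,y)$ of distinct points of $F$, at least one of the following holds:
\begin{itemize}
\item[(i)] the model is uniformly absorbing with $x$;
\item[(ii)] $y$ is isolated in $\bY$;
\item[(iii)] $\PP^\sigma_y(X_t=x\mbox{ for some }t\ge0)<1$ for every stationary strategy $\sigma$.
\end{itemize}
Then the w- and ws-topologies on $\cD_F$ coincide.
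\end{theorem}
\begin{pf}
The w-topology is metrizable. So it suffices to take a sequence $\eta_n\in\cD_{x_n}$ that w-converges to $\eta\in\cD_y$, with $x_n,y\in F$, and to show that it ws-converges.

The $x_n$ take only finitely many values. Otherwise, after passing to a subsequence, they are distinct. The sets $G_k:=\{x_n:n\ge k\}$ are then closed in $\bY$ and decrease to the empty set. By the portmanteau theorem, $\eta(G_k\times\bA)\ge\limsup_n\eta_n(G_k\times\bA)\ge1$ for all $k$. This is impossible for a finite measure.

After splitting the sequence into finitely many subsequences, we may thus assume that $x_n\equiv x$. If $x=y$, or if (ii) holds, the assertion follows from Theorem \ref{T1} and Lemma \ref{Lmin}(b). If (i) holds, it follows from Lemma \ref{Lunif}.

It remains to show that (iii) cannot hold when $x\ne y$. Take a settled subnet, with defect $\rho=\rho|_\bY\otimes\sigma$. Lemma \ref{Ldefect} with $\lambda=\delta_x$ gives
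\[
\delta_x+\rho|_\bY\le\delta_y+\rho|_\bY P_\sigma .
\]
The measurable function $h(z):=\PP_z^\sigma(X_t=x\mbox{ for some }t\ge0)$ on $\bY$ satisfies $0\le h\le1$, $h(x)=1$ and $P_\sigma h\le h$. Integrating it, we get $1+\rho|_\bY(h)\le h(y)+\rho|_\bY(h)$. So $h(y)=1$, and (iii) fails.
\end{pf}

Theorem 3.1 of \cite{ZZ} is the case where $\bA$ is compact, $F$ is finite, and the model is uniformly absorbing with every state in $F$. The next theorem says exactly which sets can take the place of a finite one.

\begin{theorem}\label{T4}
Let $\bY$ be a Borel space, and let $F\subseteq\bY$ be nonempty. Consider all the MDP models with the state space $\bY\cup\{\Delta\}$ that satisfy Condition (S).
\begin{itemize}
\item[(a)] The w- and ws-topologies on $\cD_F$ coincide in every such model that is uniformly absorbing with each $x\in F$, if and only if $F$ has no accumulation point in $\bY$ or every point of $F$ is isolated in $\bY$.
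\item[(b)] The w- and ws-topologies on $\cD_F$ coincide in every such model that is absorbing with each $x\in F$, if and only if $F$ is a singleton or every point of $F$ is isolated in $\bY$.
\end{itemize}
Part (a) remains true with (C) in place of (S), and part (b) with (C) or (L) in place of (S).
\end{theorem}
\begin{pf}
The ``if'' part of (a) under Condition (C) follows from Theorem \ref{T3} and Theorem \ref{T2}(b). The ``if'' part of (b) under Condition (L) follows from Theorem \ref{T2}(a,b). For the ``only if'' parts, Examples \ref{Ex1} and \ref{Ex2} below cover all the remaining sets $F$ in (a) and (b), respectively. Proposition \ref{Pex} shows that they are counterexamples satisfying Condition (S).
\end{pf}

Neither alternative in (a) contains the other. The set of integers in $\bY=\mathbb{R}$ satisfies only the first. The set $\{1/n:n\ge1\}$ in $\bY=\{0\}\cup\{1/n:n\ge1\}$ satisfies only the second.

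\subsection{Examples}

In all the examples, any transition probability that is not assigned goes to $\Delta$.

\subsubsection{On the set of initial states}

\begin{example}\label{Ex1}
Suppose that $F$ has an accumulation point $z\in\bY$ and contains a point $y\in\bY'$. Let $\bA$ be a singleton, which we omit from the notation.

If $z\in F$, choose $x_n\in F\setminus\{z\}$ with $x_n\to z$, and let every state lead to $\Delta$.

If $z\notin F$, then $z\ne y$, and we choose disjoint neighbourhoods $U$ of $z$ and $V$ of $y$. Take distinct points $x_n\in F\cap U$ with $x_n\to z$, and distinct points $y_n\in V\setminus\{y\}$ with $y_n\to y$. Put
\[
p(\{y_n\}|x_n):=1\quad\forall~n\ge1,\qquad p(\{z\}|y):=1 .
\]
\end{example}

\begin{example}\label{Ex2}
Suppose that $F$ contains a point $y\in\bY'$ and a point $x\ne y$. Take distinct points $y_n\in\bY\setminus\{x,y\}$ with $y_n\to y$. Let $\bA:=\{0\}\cup\{1/n:n\ge1\}$ with the Euclidean topology. For all $n\ge1$ and $a\in\bA$, put
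\[
p(\{x\}|y,a):=1,\qquad p(\{y_n\}|x,1/n):=\frac1n,\qquad p(\{y_n\}|y_n,a):=1-\frac1n .
\]
\end{example}

The case $z\in F$ of Example \ref{Ex1} is the construction in \cite[Remark 3.2]{ZZ}. Example \ref{Ex2} uses the familiar device of a rarely reached state with a long holding time, as in \cite[Example 3.2]{ZZ}.

\begin{proposition}\label{Pex}
The models in Examples \ref{Ex1} and \ref{Ex2} satisfy Condition (S). The first is uniformly absorbing with every initial state, and the second is absorbing with every initial state. In both, the w- and ws-topologies on $\cD_F$ differ.
\end{proposition}
\begin{pf}
In Example \ref{Ex1} there is one action and $\tau\le2$, so Condition (S) and uniform absorption hold. If $z\in F$, the occupation measures $\delta_{x_n}$ converge to $\delta_z\in\cD_z$ weakly but not setwise. If $z\notin F$, the occupation measure from $x_n$ is $\delta_{x_n}+\delta_{y_n}$. It converges weakly to $\delta_z+\delta_y$, which is the occupation measure from $y$. The convergence is not setwise, since only the limit charges $\{y\}$.

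In Example \ref{Ex2}, $\bA$ is compact, and $0$ is its only non-isolated point. The kernel depends on the action only at $x$, and $p(\cdot|x,1/n)\to\delta_\Delta=p(\cdot|x,0)$ in total variation. So Condition (S) holds. Under any strategy, the expected lifetime is $n$ from $y_n$, at most $2$ from $x$, at most $3$ from $y$, and $1$ from every other state of $\bY$. Let $\psi^n$ choose $1/n$ at $x$ and $0$ elsewhere, and let $\psi\equiv0$. Then
\[
\eta_x^{\psi^n}=\delta_{(x,1/n)}+\delta_{(y_n,0)}~\longrightarrow~\delta_{(x,0)}+\delta_{(y,0)}=\eta_y^\psi
\]
in the w-topology. Only the limit charges $\{y\}\times\bA$, so there is no ws-convergence.
\end{pf}

\subsubsection{On the role of minimality}

Let $T:=\{0\}\cup\{1/n:n\ge2\}$ with the Euclidean topology. Without minimality, Theorem \ref{T1} can fail even under Condition (S) and with a fixed initial state.

\begin{example}
Let $\bY:=T$ and $\bA:=T\cup\{1\}$. For all $n\ge2$ and $a\in\bA$, put
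\[
p(\{0\}|0,1):=1,\qquad p(\{1/n\}|0,1/n):=\frac1n,\qquad p(\{1/n\}|1/n,a):=1-\frac1n .
\]
\end{example}

Condition (S) holds as in Example \ref{Ex2}. Start at the state $0$. Choosing $1/n$ there and $1$ elsewhere gives the occupation measure $\delta_{(0,1/n)}+\delta_{(1/n,1)}$. These measures w-converge to $\delta_{(0,0)}+\delta_{(0,1)}$, which is the occupation measure of the strategy that chooses $1$ and then $0$. The set $\{0\}\times\bA$ has mass $1$ along the sequence and mass $2$ in the limit, so there is no ws-convergence.

In fact, the conclusion fails at \emph{every} non-minimal measure of \emph{every} model, once the discounted versions of the model are placed next to it. Define the \emph{discounted extension} of a model to have the state space $(\bY\times T)\cup\{\Delta\}$, the same action space, and the kernel
\[
\hat p(B\times\{s\}|(x,s),a):=(1-s)\,p(B|x,a),\qquad B\in\cB(\bY).
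\]
The second coordinate, called the level, never changes. We identify the original model with the level $0$. The extension satisfies Condition (S) whenever the original model does.

\begin{proposition}\label{Pmin}
Let $\eta\in\cD_\nu$, and let (L) hold at $\eta$. Then the following are equivalent.
\begin{itemize}
\item[(a)] The measure $\eta$ is minimal.
\item[(b)] In the discounted extension, every sequence of finite occupation measures that w-converges to $\eta$, and whose initial distributions converge to $\nu$ in total variation, ws-converges to $\eta$.
\end{itemize}
\end{proposition}
\begin{pf}
Passing to the extension changes neither $\cD_\nu$ nor the validity of (L) at $\eta$. So (a) implies (b) by Theorem \ref{T1}.

Suppose that $\eta'=\eta^{\pi}_\nu\le\eta$ and that $\vartheta:=\eta-\eta'\ne0$. Then $\vartheta=\vartheta|_\bY\otimes\sigma$ is invariant. Let $\vartheta_n$ and $\kappa_n$ be the copies of $\vartheta$ and $\vartheta|_\bY$ on the level $1/n$. Put
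\[
c_n:=1+\frac{\vartheta(\bY\times\bA)}{n},\qquad\nu_n:=\frac1{c_n}\Big(\nu+\frac{\kappa_n}{n}\Big).
\]
The probability measures $\nu_n$ converge to $\nu$ in total variation. Use $\pi$ on the level $0$ and $\sigma$ on the other levels. By invariance, the occupation measure from $\nu_n$ is
\[
\eta_n=\frac1{c_n}\Big(\eta'+\sum_{t\ge0}\frac1n\Big(1-\frac1n\Big)^t\vartheta_n\Big)=\frac{\eta'+\vartheta_n}{c_n}.
\]
By dominated convergence, $\eta_n\to\eta'+\vartheta=\eta$ in the w-topology. The mass that $\eta_n$ gives to the level $0$ tends to $\eta'(\bY\times\bA)<\eta(\bY\times\bA)$. So (b) fails.
\end{pf}

\subsubsection{On the role of Condition (L)}

By \cite[Example 3.1]{ZZ}, weak continuity of the kernel does not ensure that the two topologies agree. For absorbing models that are weakly continuous in the action and can be stopped, the local form of (L) is exactly what is missing.

\begin{proposition}\label{PL}
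Suppose that the model is absorbing with $\nu$, and that $\int_\bY f(y)p(dy|x,\cdot)$ is continuous on $\bA$ for each $x\in\bY$ and each bounded continuous $f$ on $\bY$. Suppose also that some $a^*\in\bA$ satisfies $p(\{\Delta\}|x,a^*)=1$ for all $x$. Then the w- and ws-topologies on $\cD_\nu$ coincide if and only if (L) holds at every $\eta\in\cD_\nu$.
\end{proposition}
\begin{pf}
Sufficiency is Theorem \ref{T2}(a). Suppose that (L) fails at $\eta^\pi_\nu=\sum_tm_t$ for the set $B$. Let $d$ be a compatible metric on $\bA$. Consider the Borel sets
\[
G_{k,n}:=\{(x,a,b)\in\bY\times\bA\times\bA:~d(a,b)<1/n,~~p(B|x,b)\le p(B|x,a)-1/k\}.
\]
Let $E_k$ be the intersection over $n$ of their projections on the coordinates $(x,a)$. It is universally measurable. The union $\bigcup_kE_k$ is the set of all $(x,a)$ such that $p(B|x,\cdot)$ is not lower semicontinuous at $a$. Hence $m_t(E_k)>0$ for some $k$ and $t$, which we now fix.

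Apply the Jankov--von Neumann theorem to each $G_{k,n}$, and modify the selectors on an $m_t$-null set. This gives a Borel set $E\subseteq E_k$ with $m_t(E)>0$, and Borel mappings $b_n:\bY\times\bA\to\bA$, such that $(x,a,b_n(x,a))\in G_{k,n}$ on $E$ and $b_n(x,a)=a$ off $E$. Put $b_\infty(x,a):=a$.

For $1\le n\le\infty$, consider the following strategy. It follows $\pi$ in the states $X_0,\dots,X_{t-1}$. In the state $X_t$, it draws $a$ as $\pi$ would and applies $b_n(X_t,a)$. After that it applies $a^*$. Its occupation measure is
\[
\eta_n=\sum_{s<t}m_s+\mu_n+(\mu_np)\otimes\delta_{a^*},
\]
where $\mu_n$ is the image of $m_t$ under $(x,a)\mapsto(x,b_n(x,a))$. Since $b_n(x,a)\to a$, dominated convergence and the continuity assumption give $\mu_n\to\mu_\infty$ and $\mu_np\to\mu_\infty p$ weakly. So $\eta_n\to\eta_\infty$ in the w-topology. However, $\mu_n|_\bY=\mu_\infty|_\bY$, and therefore
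\[
\eta_n(B\times\bA)-\eta_\infty(B\times\bA)=\mu_np(B)-\mu_\infty p(B)\le-\frac{m_t(E)}{k}\qquad\forall~n<\infty .
\]
Thus $\eta_n$ does not ws-converge to $\eta_\infty$.
\end{pf}

\section{Conclusion}\label{S4}

Under Condition (L), weak convergence of finite occupation measures to a finite occupation measure can fail to be weak-strong for only two reasons. Either the initial distributions do not converge setwise to that of the limit, or the limit dominates a nonzero invariant measure. The second cannot occur in an absorbing model, and compactness of the action space plays no part. This led to the complete list of the sets of initial states for which the theorem of Zhang and Zheng holds, with and without uniform absorption.

Some questions are left open. For general sets of initial distributions, Theorem \ref{T2} gives an exact criterion in each model satisfying its assumptions, but we have no model-free classification like Theorem \ref{T4}. The necessity of the local form of (L) was proved only for the models in Proposition \ref{PL}. Finally, the finiteness of the occupation measures was used to show that the defect is invariant, so the argument does not cover infinite occupation measures.

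\end{document}
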